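\documentclass[11pt]{article}
\usepackage{times}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{conjecture}{Conjecture}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbU}{\mathbb{U}}
\newcommand{\En}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\risk}{L_{\mathcal{D}}}
\newcommand{\wh}{\widehat}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\op}[1]{\|#1\|_{\mathsf{op}}}
\newcommand{\nuc}[1]{\|#1\|_{\mathsf{nuc}}}
\newcommand{\fro}[1]{\|#1\|_{F}}
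\newcommand{\sos}{\le_{\mathsf{sos}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\capt}{cap}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\proj}{proj}

\title{\huge Realignment meets square loss:\\ Optimal fast rates for agnostic tensor completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{agnostic tensor completion}, a learner sees $n$ noisy entries of an arbitrary bounded $d\times d\times d$ tensor and must predict nearly as well as the best tensor of rank $r$. Foster and Risteski gave a polynomial time algorithm with square loss excess risk $\Ot(r^2d^{3/2}/n)$, provided that the benchmark has orthogonal components and that its nuclear norm is known.

We remove both requirements and determine the dependence on the rank. A single polynomial time algorithm satisfies an exact oracle inequality with remainder $\Ot((rd^{3/2}+r^3)/n)$ against \emph{every} tensor of multilinear rank at most $r$, and with remainder $\Ot(rd^{3/2}/n)$ against orthogonal tensors, for all $r$ at once. The term $r^3$ in the first bound is statistically necessary. Under the noisy 3-XOR conjecture, no efficient algorithm improves the term $rd^{3/2}$ by a polynomial factor.

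The general bound does not use the tensor nuclear norm. We learn linear smoothers that act on two modes at a time, penalized by the nuclear norm of their realignment. A duality argument shows that such a smoother competes with every low-rank tensor on at least half of the space, and we recurse on the rest.
\end{abstract}

\section{Introduction}

Predicting the unseen entries of a large array from a small sample is a basic problem in high-dimensional statistics. For matrices it is well understood: a convex program reconstructs an incoherent $d\times d$ matrix of rank $r$ from $\Ot(rd)$ random entries \citep{recht}. For third-order tensors, computation becomes the obstacle. A tensor of rank one has only $O(d)$ parameters, yet the efficient algorithms known for completing it from noisy entries need about $d^{3/2}$ of them. This gap is tied to the hardness of random 3-XOR \citep{bm}.

Data are rarely of exactly low rank, so it is useful to treat low rank as a standard of comparison and not as an assumption. We observe i.i.d.\ examples $(X_1,Y_1),\dots,(X_n,Y_n)$ from a distribution $\mathcal D$. Here $X=e_i\otimes e_j\otimes e_k$ for a uniform triple $(i,j,k)\in[d]^3$, and the response $Y$ is bounded but otherwise arbitrary. The risk of a tensor $T$ is $\risk(T)=\En(\ip{T,X}-Y)^2$. We seek a predictor $\wh T_n$, of any rank, with small \emph{excess risk}
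\[
\risk(\wh T_n)-\inf_{T:\ \text{rank}\le r}\risk(T).
\]
The benchmark's risk has coefficient one. It may be of constant order, so losing even a constant factor in the approximation error would leave a gap that does not vanish as $n$ grows.

For matrices, \citet{klt} obtained the \emph{fast rate} $\Ot(rd/n)$. Applied to a $d\times d^2$ unfolding, their result gives $\Ot(rd^2/n)$ for tensors. \citet{fr} used the sum-of-squares (SoS) hierarchy to obtain $\Ot(r^2d^{3/2}/n)$, which is better when $r\ll\sqrt d$. Their benchmark must be \emph{orthogonal}, that is,
\begin{equation}\label{eq:orth}
T=\sum_{i=1}^r\sigma_i\,u_i\otimes v_i\otimes w_i,\qquad \sigma_i\ge0,
\end{equation}
with each of $\{u_i\},\{v_i\},\{w_i\}$ orthonormal. It must also have bounded entries, and the learner must be told its nuclear norm. Their paper leaves three questions open, which we take up here:
\begin{itemize}
\item Does a fast rate with $d^{3/2}$ scaling hold against tensors that are not orthogonal?
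\item What dependence on the rank can be achieved in polynomial time?
\item Can the learner do without prior knowledge of the benchmark?
\end{itemize}

\subsection{Our contributions}

Let $r(T)$ be the largest rank among the three $d\times d^2$ flattenings of $T$. We call it the multilinear rank. A sum of $r$ rank-one tensors has $r(T)\le r$, however correlated its components are.

\begin{theorem}[informal]\label{thm:informal}
There is a polynomial time algorithm that, given only the examples and a bound on $|Y|$, guarantees with high probability that
\begin{align*}
\risk(\wh T_n)&\le\risk(T)+\Ot\Big(\frac{r(T)\,d^{3/2}+r(T)^3}{n}\Big)&&\text{for every tensor }T\ne0,\\
\risk(\wh T_n)&\le\risk(T)+\Ot\Big(\frac{r(T)\,d^{3/2}}{n}\Big)&&\text{for every orthogonal tensor }T\neq0.
\end{align*}
The same bounds hold for gaussian measurements with bounded responses.
\end{theorem}

Section~\ref{sec:main} has the formal statements. On the class studied by \citet{fr}, we gain a factor $r$ at every rank. For $r\le d^{3/4}$, the same improved rate holds against all tensors of rank $r$. We assume nothing about the incoherence, conditioning or size of the benchmark.

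\paragraph{Algorithm.}
A low-rank benchmark can be no more accurate than the best projection of the truth onto subspaces $V$ and $W$ in two of the modes. We therefore learn a \emph{smoother}, a matrix $0\preceq S\preceq I$ of size $d^2\times d^2$ that plays the role of $P_V\otimes P_W$. This projection has trace $r^2$. A rearrangement of its entries, called \emph{realignment}, turns it into a matrix of rank one and nuclear norm only $r$. The same rearrangement turns the sampling noise into a matrix whose operator norm scales as $d^{3/2}$. Penalizing the realigned nuclear norm thus costs $rd^{3/2}$.

\paragraph{Halving and subgradient theorems.}
Smoothing two modes leaves a variance term of order $r^2d$. Our main technical result (Theorem~\ref{thm:halving}) finds a subspace, filling at least half of one mode, on which this term falls to $\Ot(r^3)$. Repeating the step $O(\log d)$ times covers the whole tensor. To remove the term $r^3$ for orthogonal benchmarks, we sharpen the SoS subgradient bound of \citet{fr} (Theorem~\ref{thm:subgrad}). This is the only place where SoS is used.

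\paragraph{Lower bounds.}
Section~\ref{sec:lower} shows that both rates in Theorem~\ref{thm:informal} are essentially the best possible for completion. No estimator avoids $r^3/n$ against tensors of multilinear rank $r$. An efficient algorithm with excess risk $rd^{3/2-\varepsilon}/n$, even against orthogonal tensors only, would solve noisy 3-XOR below its conjectured threshold.

\subsection{Related work}

Most guarantees at the $d^{3/2}$ scale assume that the truth has low rank. \citet{ps} recover an incoherent orthogonal tensor exactly from $\Ot(rd^{3/2})$ noiseless entries. Spectral and iterative methods are analyzed by \citet{ms}, \citet{xyz}, \citet{lm} and \citet{sz}. Estimating the Gram matrix of a flattening is a standard step in that line of work, and we use a two-mode version of it.

Approximately low-rank signals have been studied when all entries are observed. \citet{lw} obtain squared error $\Ot(d^{3/2})$ under gaussian noise for latent variable tensors, which are very close to having polylogarithmic rank. \citet{kumar} allow a general signal under a spectral gap condition, and their bound loses a constant factor in the approximation error. Neither result controls the excess risk under arbitrary misspecification.

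The closest works are \citet{bm}, who proved slow agnostic rates of order $n^{-1/2}$, and \citet{fr}, whose fast rate is the best we know of. The observation that $\sum_iZ_i\otimes Z_i$ has small norm after centering, when the $Z_i$ are the slices of a noise tensor, comes from \citet{cgl}, \citet{bm} and \citet{hss}. The realigned nuclear norm is the cross norm used to detect quantum entanglement \citep{cw,rudolph}. Choosing a linear smoother by estimating its risk is classical \citep{mallows,ds}. To our knowledge, the use of this norm to regularize a smoother and the halving theorem are new.

Our subgradient theorem is a refinement of known arguments. It uses the tangent conditions and the weighting device of \citet{ps}, which \citet{fr} adapted to the subgradients of \citet{yz}. See \citet{gjl} for recent results on subgradients of the unrelaxed nuclear norm.

\subsection{Preliminaries}

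We write $\op{\cdot}$, $\nuc{\cdot}$ and $\fro{\cdot}$ for the operator, nuclear and Frobenius norms, $\|\cdot\|$ for the Euclidean norm of a vector, and $P_V$ for the orthogonal projection onto $V$. The notation $\Ot$ hides logarithms of $d$ and of the inverse failure probability. We assume $d\ge2$. As is customary, singular value decompositions and semidefinite programs of polynomial size are treated as exactly solvable in polynomial time.

\paragraph{Tensor notation.}
All tensors lie in $(\bbR^d)^{\otimes3}$. The flattening of $T$ along mode $a$ is $T_{(a)}\in\bbR^{d\times d^2}$. The $i$th slice is the matrix $T_i=(T_{ijk})_{j,k}$. We put $T(x,y,z)=\ip{T,x\otimes y\otimes z}$ and $T(\cdot,y,z)=(y^\top T_iz)_{i\le d}$. For matrices, $\otimes$ is the Kronecker product. A \emph{block} is a subspace $H_1\otimes H_2\otimes H_3$, where each $H_a$ is a subspace of $\bbR^d$.

Define the \emph{regression tensor} $\Theta=d^3\,\En[YX]$. Since $\En\ip{T,X}^2=d^{-3}\fro{T}^2$, expanding the square gives
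\begin{equation}\label{eq:risk}
\risk(T)=\risk(\Theta)+d^{-3}\fro{T-\Theta}^2,\qquad \fro{\Theta}^2\le d^3\,\En Y^2 .
\end{equation}

\section{Linear smoothers and sum-of-squares subgradients}\label{sec:tools}

This section states the two deterministic results behind the algorithm. Their proofs are in Appendix~\ref{app:tools}.

\subsection{Realignment and the halving theorem}

The realignment of a $d^2\times d^2$ matrix $S$ is defined by
\[
\cR(S)_{(j,j'),(k,k')}=S_{(j,k),(j',k')}.
\]
It preserves inner products, and $\cR(P_V\otimes P_W)=\mathrm{vec}(P_V)\,\mathrm{vec}(P_W)^\top$. Hence
\begin{equation}\label{eq:realignP}
\nuc{\cR(P_V\otimes P_W)}\le r\qquad\text{whenever }\dim V,\dim W\le r .
\end{equation}

Fix a nonzero block $H_1\otimes H_2\otimes H_3$ with $d_a=\dim H_a$, a tensor $G$ in it, and parameters $\nu,\lambda>0$. Let $\rho=G_{(1)}^\top G_{(1)}$ be the Gram matrix of $G$ on its last two modes. For a smoother $S$ and a subspace $B\subseteq H_2$, define
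\begin{align*}
\gain(S)&=\ip{S,\rho}-2\nu d_1\fro{S}^2,\\
\capt_r(B)&=\max\{\ip{P_V\otimes P_W,\rho}:\ V\subseteq B,\ W\subseteq H_3,\ \dim V,\dim W\le r\}.
\end{align*}
Both quantities measure improvement in squared error over the estimate zero. Applying $S$ to a copy of $G$ with noise level $\nu$ improves the error by essentially at least $\gain(S)$. A tensor of multilinear rank $r$ in $H_1\otimes B\otimes H_3$ improves it by at most $\capt_r(B)$, the energy it can capture.

Given a symmetric estimate $\wh\rho$ of $\rho$, let $S_B$ be the maximizer in the convex program
\begin{equation}\label{eq:program}
g(B)=\max\Big\{\ip{S,\wh\rho}-\lambda\nuc{\cR(S)}-2\nu d_1\fro{S}^2\ :\ 0\preceq S\preceq P_B\otimes P_{H_3}\Big\}.
\end{equation}

\begin{theorem}[Halving]\label{thm:halving}
Suppose that $\op{\cR(\wh\rho-\rho)}\le\lambda$.
\begin{enumerate}
\item[(i)] For every $B\subseteq H_2$ and every $r\ge1$,
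\[
\gain(S_B)\ge\capt_r(B)-2\lambda r-2\nu d_1r^2 .
\]
\item[(ii)] Suppose also that $d_1\le d_2$, and let $J\ge1$ be an integer with $2^J\ge1+\fro{G}^2/\lambda$. From the block and $(\wh\rho,\nu,\lambda,J)$ one can compute, in time polynomial in $d$ and $J$, a subspace $B\subseteq H_2$ with $\dim B\ge d_2/2$ such that, for all $r\ge1$ simultaneously,
\[
\gain(S_B)\ge\capt_r(B)-3\lambda r-8J\nu r^3 .
\]
\end{enumerate}
\end{theorem}

Here is the idea of part (ii). Suppose that about $d_2/r$ mutually orthogonal subspaces $V$ capture comparable energy. The average of the corresponding projections captures as much, and its variance is smaller by a factor $d_2/r$. This turns $d_1r^2$ into $r^3$. If there are far fewer such subspaces, we can set them aside for a later round. The dual of \eqref{eq:program} identifies the directions to set aside, without knowledge of $r$.

\subsection{Subgradients at orthogonal tensors}

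A \emph{degree-six pseudoexpectation on the spheres} is a linear functional $\widetilde\En$ on polynomials of degree at most six in $x,y,z\in\bbR^d$ with three properties. First, $\widetilde\En1=1$. Second, $\widetilde\En f^2\ge0$ when $\deg f\le3$. Third, $\widetilde\En[f\cdot(\|x\|^2-1)]=0$ when $\deg f\le4$, and likewise for $y$ and $z$. Let
\[
\cK=\{W:\ \widetilde\En\,W(x,y,z)\le1\text{ for every such }\widetilde\En\}.
\]
This closed convex set is the unit ball of the degree-six SoS injective norm, and projecting onto it is a semidefinite program. Evaluation at a triple of unit vectors is a pseudoexpectation, so every $W\in\cK$ is at most one at such triples.

Call a tensor $Z$ \emph{$\gamma$-certified} if $\gamma^2\|y\|^2\|z\|^2-\|Z(\cdot,y,z)\|^2$ is a sum of squares of polynomials.

\begin{theorem}[Subgradient]\label{thm:subgrad}
Let $T$ be as in \eqref{eq:orth} and put $X^\star=\sum_{i\le r}u_i\otimes v_i\otimes w_i$. For $\gamma>0$, every $\gamma$-certified tensor $Z$ can be written as $Z^\parallel+Z^\perp$, where
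\[
\fro{Z^\parallel}\le\gamma\sqrt{3r},\qquad\ip{Z^\perp,T}=0,\qquad X^\star+\frac{Z^\perp}{32\gamma}\in\cK .
\]
\end{theorem}

The last tensor is thus a subgradient at $T$ of the dual norm, the SoS nuclear norm. \citet{fr} remove a subspace of dimension about $3r^2d$ from the noise. We remove only $3r$ fibers, and this saves a factor $r$ in the risk.

\section{Agnostic tensor completion}\label{sec:main}

\subsection{Tensor completion}

\begin{theorem}[Formal version of Theorem~\ref{thm:informal}]\label{thm:main}
Let $X$ be a uniformly random indicator tensor, let $|Y|\le R$ almost surely, and let $\delta\in(0,1/2)$. Given $R$, $\delta$ and $n$ examples, the algorithm below runs in polynomial time. With probability at least $1-\delta$, its output satisfies
\begin{equation}\label{eq:general}
\risk(\wh T_n)-\risk(T)\le CR^2\,\frac{\big(r(T)\,d^{3/2}+r(T)^3\log d\big)\log^2d\,\log(d/\delta)}{n}
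\end{equation}
for every nonzero tensor $T$, and
\begin{equation}\label{eq:orthrate}
\risk(\wh T_n)-\risk(T)\le CR^2\,\frac{r(T)\,d^{3/2}\log d\,\log(d/\delta)}{n}
\end{equation}
for every nonzero orthogonal tensor $T$. Here $C$ is an absolute constant.
\end{theorem}

For comparison, \citet{fr} prove the bound $O(R^2(r^2d^{3/2}\log^6d+\log(1/\delta))/n)$ for $n\le d^3$, against orthogonal tensors with entries at most $R$ and a prescribed nuclear norm. Their confidence term is additive, while ours is multiplicative. When $1/\delta$ is polynomial in $d$, each of \eqref{eq:general} and \eqref{eq:orthrate} is of smaller order than their bound at every rank.

\paragraph{The algorithm.}
Rescale so that $R=1$. With $C_0$ a large absolute constant, set
\[
J=\lceil\log_2(6d^{3/2})\rceil,\qquad m=\Big\lfloor\frac{n}{12J}\Big\rfloor,\qquad \ell=C_0\log(d/\delta),
\]
\[
\nu=\frac{8d^3\ell}{m},\qquad\lambda=30\nu d^{3/2},\qquad\gamma_h=2\sqrt\nu\,\max\{h,d^{3/4}\}\quad(0\le h\le d).
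\]
If $m=0$ or $\nu>d^{3/2}$, return zero. Otherwise form $12J$ disjoint batches of $m$ examples. Each batch gives an unbiased estimate $\wh\Theta=\frac{d^3}{m}\sum_tY_tX_t$ of $\Theta$, and a \emph{fresh} estimate is one computed from an unused batch. To \emph{soft-threshold} a matrix at $\gamma$ is to replace each singular value $s$ by $(s-\gamma)_+$.

For a block $E$, its \emph{Gram estimate} $\wh\rho$ is the symmetric part of $(P_E\wh\Theta)_{(1)}^\top(P_E\wh\Theta')_{(1)}$, where $\wh\Theta$ and $\wh\Theta'$ are fresh.

\begin{enumerate}
\item \emph{Strong directions.} Take a fresh $\wh\Theta$. For $a=1,2,3$, let $\bbU_a$ be the span of the left singular vectors of $\wh\Theta_{(a)}$ with singular value above $5\gamma_d$. Let $h=\max_a\dim\bbU_a$. Choose a mode $a$ attaining this maximum, and obtain $\wh T^{(1)}$ by soft-thresholding $\wh\Theta_{(a)}$ at $\gamma_d$.

\item \emph{Blocks.} Call $\bbU_a$ strong and $\bbU_a^\perp$ weak. Choosing one of the two in each mode gives eight blocks $E=H_1\otimes H_2\otimes H_3$. Let $\wh T^{(2)}$ be the sum of the following estimates over the nonzero blocks.
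\begin{enumerate}
\item \emph{Two or three strong factors.} Relabel the modes so that $H_2$ and $H_3$ are strong. For a fresh $\wh\Theta$, soft-threshold $(P_E\wh\Theta)_{(1)}$ at $\gamma_h$.
\item \emph{One strong factor.} Relabel so that it is $H_1$. Form the Gram estimate and solve \eqref{eq:program} with $B=H_2$. Use $(P_{H_1}\otimes S_B)\wh\Theta$ for a fresh $\wh\Theta$.
\item \emph{No strong factor.} Repeat the following until the block is zero. Relabel so that $d_1\le d_2$. Form a new Gram estimate and compute $B$ by Theorem~\ref{thm:halving}(ii). Add $(P_{H_1}\otimes S_B)\wh\Theta$, for a fresh $\wh\Theta$, to the estimate. Replace $H_2$ by $H_2\cap B^\perp$.
\end{enumerate}

\item \emph{SoS thresholding.} For a fresh $\wh\Theta$, let $\wh T^{(3)}=\wh\Theta-\proj_{32\sqrt\lambda\,\cK}(\wh\Theta)$, where $\proj$ is Euclidean projection.

\item \emph{Aggregation.} Return the orthogonal projection of a fresh $\wh\Theta$ onto the span of $\wh T^{(1)},\wh T^{(2)},\wh T^{(3)}$.
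\end{enumerate}

Each round of Step 2(c) at least halves the dimension of the block, so there are at most $3\log_2d+1\le2J$ rounds. The algorithm therefore uses at most $6J+16\le12J$ batches.

\subsection{Tensor sensing}

The analysis also covers dense measurements. We normalize them so that \eqref{eq:risk} still holds. This loses nothing, because our benchmark classes are closed under scaling.

\begin{theorem}\label{thm:sensing}
Suppose that $X$ has independent $\mathcal N(0,d^{-3})$ entries and that $|Y|\le R$ almost surely. Then the conclusions of Theorem~\ref{thm:main} hold for the same algorithm.
\end{theorem}

The sensing theorem of \citet{fr} assumes a bound on the residual of the benchmark, whereas we bound the response. Theorem~\ref{thm:sensing} therefore has a better rate and a larger benchmark class, but does not formally contain their result.

\paragraph{Overview of analysis.}
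Projecting onto a block cannot increase multilinear rank. It is therefore enough to compete with the benchmark on each of $O(\log d)$ orthogonal blocks, and the leading constant one survives the summation. Matrix concentration supplies the hypothesis of Theorem~\ref{thm:halving} when the second and third modes are weak. A block with a strong mode is narrow in that mode, and costs $\Ot((rd^{3/2}+r^3)/n)$ as long as $h<2r$. If instead $h\ge2r$, every rank-$r$ tensor misses so many strong directions that the matrix estimate $\wh T^{(1)}$ is at least as accurate as all of them. Step 4 lets us use whichever estimate is best. Appendix~\ref{app:main} gives the details.

\section{Computational and statistical lower bounds}\label{sec:lower}

\citet{fr} showed that the factor $d^{3/2}$ is needed at rank one, assuming that 3-XOR with constant noise is hard. We show that it must be paid once per component. For this we use 3-XOR with small bias. An instance on $D$ variables consists of $N$ independent clauses. Each is a uniformly random set $\{i,j,k\}\subseteq[D]$ of size three with a label in $\{\pm1\}$, drawn in one of two ways:
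\begin{itemize}
\item \emph{Planted.} For a hidden $s\in\{\pm1\}^D$, the label has mean $\theta s_is_js_k$.
\item \emph{Random.} The label is uniform.
\end{itemize}
The known efficient distinguishers need $N\theta^2$ to be of order $D^{3/2}$ or more. The following assumption is the case $k=3$ of the hardness hypothesis in \citet[Section 2.1]{bh}.

\begin{conjecture}\label{conj}
Fix $a>0$ and $b\in[3/2,3]$ with $b-2a<3/2$. For $\theta=D^{-a}$ and $N=\lceil D^b\rceil$, no polynomial time algorithm distinguishes the two cases with probability $1-o(1)$.
\end{conjecture}

\begin{theorem}\label{thm:lower}
Fix $\alpha\in[0,1]$, $\beta\in[\alpha+3/2,3)$ and $\varepsilon>0$. Let $r=\lfloor d^\alpha\rfloor$ and $n=\lceil d^\beta\rceil$. Under Conjecture~\ref{conj}, no polynomial time completion algorithm guarantees, for all large $d$ and all distributions with $|Y|\le1$, that with probability at least $1/2$,
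\[
\risk(\wh T_n)-\inf_{T\text{ orthogonal},\ r(T)\le r}\risk(T)\le\frac{rd^{3/2-\varepsilon}}{n}.
\]
\end{theorem}

The other term in \eqref{eq:general} is needed regardless of running time, by a standard testing argument.

\begin{proposition}\label{prop:stat}
Let $1\le r\le d$ and $n\ge r^3$. For every completion algorithm there is a distribution with $|Y|\le1$ and $r(\Theta)\le r$ under which $\risk(\wh T_n)-\risk(\Theta)\ge r^3/(6400n)$ with probability at least $1/7$.
\end{proposition}

\section{Conclusion}

Under the noisy 3-XOR conjecture, and up to subpolynomial factors, the polynomial time rate for agnostic completion is $(rd^{3/2}+r^3)/n$ for multilinear rank $r$ and $rd^{3/2}/n$ for orthogonal rank $r$. One algorithm attains both without knowing anything about the benchmark.

Several questions remain. For sums of $r>d^{3/4}$ arbitrary rank-one tensors our bounds do not match, and we give nothing new in the overcomplete range $r>d$. We do not know the right rank dependence for tensors of order four or more. Finally, \eqref{eq:program} is a convex program over $d^2\times d^2$ matrices, and a spectral substitute would make the method much faster.

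\appendix

\section{Preliminaries}

\subsection{Sum-of-squares proof system}

Write $p\sos q$ if $q-p$ is a sum of squares plus polynomial multiples of $\|x\|^2-1$, $\|y\|^2-1$ and $\|z\|^2-1$. The degree of such a proof is the largest degree of any of these terms. A proof of degree at most six implies $\widetilde\En p\le\widetilde\En q$. In particular, a degree-six proof of $W(x,y,z)\sos1$ shows that $W\in\cK$.

If $A$ is $\gamma$-certified and $A'$ is $\gamma'$-certified, then $A\pm A'$ is $(\gamma+\gamma')$-certified. Indeed, for vectors of polynomials $p,q$ and $t=\gamma'/\gamma$,
\[
(1+t)\|p\|^2+(1+1/t)\|q\|^2-\|p\pm q\|^2=\|t^{1/2}p\mp t^{-1/2}q\|^2 .
\]

\subsection{Basic technical results}

\subsubsection{Thresholding}

The next lemma is the argument of \citet{klt}, stated for a general convex set.

\begin{lemma}\label{lem:prox}
Let $\mathcal C$ be a closed convex subset of a Euclidean space, and let $\wh T=(G+Z)-\proj_{\mathcal C}(G+Z)$. If $W'\in\mathcal C$ maximizes $\ip{T,\cdot}$ over $\mathcal C$, then
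\[
\fro{\wh T-G}^2\le\fro{T-G}^2+\fro{Z-W'}^2 .
\]
\end{lemma}
\begin{proof}
Let $W=\proj_{\mathcal C}(G+Z)$. Optimality of the projection gives $\ip{\wh T,W-W'}\ge0$, and the choice of $W'$ gives $\ip{T,W-W'}\le0$. Since $\wh T-G=Z-W$,
\begin{align*}
\fro{\wh T-G}^2-\fro{T-G}^2&=2\ip{Z-W,\wh T-T}-\fro{\wh T-T}^2\\
&\le2\ip{Z-W',\wh T-T}-\fro{\wh T-T}^2\le\fro{Z-W'}^2.\qedhere
\end{align*}
\end{proof}

\begin{corollary}\label{cor:svt}
Let $G,Z$ be matrices with $\op Z\le\gamma$, and let $\wh T$ be obtained by soft-thresholding $G+Z$ at $\gamma$. Then $\fro{\wh T-G}^2\le\fro{T-G}^2+6\gamma^2\rank(T)$ for every matrix $T$.
\end{corollary}
\begin{proof}
Take $\mathcal C$ to be the operator norm ball of radius $\gamma$. Let $T=U\Sigma V^\top$ be a compact singular value decomposition of rank $r$, and take $W'=\gamma UV^\top+(I-UU^\top)Z(I-VV^\top)$. Then
\[
Z-W'=UU^\top Z+(I-UU^\top)ZVV^\top-\gamma UV^\top.
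\]
Each term has Frobenius norm at most $\gamma\sqrt r$, and the first two are orthogonal. Finally, $(\sqrt2+1)^2\le6$.
\end{proof}

\subsubsection{Blocks}

For a block $E$ and an estimate $\wh T\in E$, define the \emph{regret}
\[
\reg_{E,r}(\wh T)=\fro{\wh T-P_E\Theta}^2-\inf\{\fro{T-P_E\Theta}^2:\ T\in E,\ r(T)\le r\}.
\]
Each flattening of $P_ET$ is the corresponding flattening of $T$ multiplied on both sides by projections, so $r(P_ET)\le r(T)$. Suppose that mutually orthogonal blocks $E_j$ span the space of tensors and that $\wh T^j\in E_j$. By Pythagoras' theorem,
\begin{equation}\label{eq:additive}
\Big\|\sum_j\wh T^j-\Theta\Big\|_F^2\le\fro{T-\Theta}^2+\sum_j\reg_{E_j,r}(\wh T^j)\qquad\text{whenever }r(T)\le r .
\end{equation}

\subsubsection{Realignment}

For tensors $A$ and $W$, comparing entries gives
\begin{equation}\label{eq:B}
\cR\big(A_{(1)}^\top W_{(1)}\big)=\cB(A,W):=\sum_iA_i\otimes W_i .
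\end{equation}
The matrix $\cR(M^\top)$ is $\cR(M)$ with its rows and columns permuted. Consequently $\op{\cB(A,W)}=\op{\cB(W,A)}$, and replacing $M$ by its symmetric part does not increase $\op{\cR(M)}$.

\subsubsection{Concentration}

We use two results of \citet{tropp}. First, let $M_t$ be independent centered $p\times q$ random matrices with $\op{M_t}\le K$, and suppose that $\sum_t\En M_tM_t^\top$ and $\sum_t\En M_t^\top M_t$ have norm at most $\sigma^2$. The matrix Bernstein inequality says that, with probability at least $1-(p+q)e^{-\ell}$,
\begin{equation}\label{eq:bernstein}
\Big\|\sum_tM_t\Big\|_{\mathsf{op}}\le\sqrt{2\sigma^2\ell}+\tfrac23K\ell .
\end{equation}
Second, for fixed symmetric matrices $A_\omega$ and independent standard gaussians $g_\omega$,
\begin{equation}\label{eq:gaussmgf}
\En\tr\exp\Big(\sum_\omega g_\omega A_\omega\Big)\le\tr\exp\Big(\tfrac12\sum_\omega A_\omega^2\Big).
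\end{equation}
We also use two standard norm bounds \citep{vershynin}. A $p\times q$ standard gaussian matrix has norm at most $\sqrt p+\sqrt q+\sqrt{2\ell}$ with probability at least $1-e^{-\ell}$. For $r\le d$, a uniformly random $d\times r$ sign matrix has norm at most $C_1\sqrt d$ with probability $1-o(1)$, where $C_1$ is an absolute constant.

\section{Proofs from Section~\ref{sec:tools}}\label{app:tools}

\begin{proof}[Proof of Theorem~\ref{thm:halving}]
Put $\tau=2\nu d_1$. By the hypothesis and the duality of the nuclear and operator norms,
\begin{equation}\label{eq:dev}
|\ip{S,\wh\rho-\rho}|\le\lambda\nuc{\cR(S)}\qquad\text{for all }S.
\end{equation}
Since $S=0$ is feasible in \eqref{eq:program}, it follows that
\begin{equation}\label{eq:grange}
0\le g(B)\le\gain(S_B)\le\tr\rho=\fro G^2 .
\end{equation}

\emph{Part (i).} Let $P=P_V\otimes P_W$ attain $\capt_r(B)$. It is feasible in \eqref{eq:program} and has $\fro P^2\le r^2$. By \eqref{eq:realignP} and \eqref{eq:dev}, $g(B)\ge\capt_r(B)-2\lambda r-\tau r^2$. Now use \eqref{eq:grange}.

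\emph{Part (ii): the dual program.} Define
\[
\phi(t)=\max_{0\le s\le1}(st-\tau s^2).
\]
This function is convex and nonnegative, and $\phi(0)=0$. Fix $B$ and put $\Pi=P_B\otimes P_{H_3}$. For a symmetric matrix $K=\Pi K\Pi$,
\[
\max_{0\preceq S\preceq\Pi}\big\{\ip{S,K}-\tau\fro S^2\big\}=\tr\phi(K).
\]
To see this, work in an eigenbasis of $K$ on the range of $\Pi$. Deleting the off-diagonal entries of $S$ keeps it feasible and does not decrease the objective, and the problem then separates over the diagonal entries.

For symmetric $S$, the penalty $\lambda\nuc{\cR(S)}$ is the maximum of $\ip{S,\Gamma}$ over symmetric $\Gamma$ with $\op{\cR(\Gamma)}\le\lambda$. Both $S$ and $\Gamma$ range over compact convex sets, so the minimax theorem gives
\begin{equation}\label{eq:dual}
g(B)=\min\big\{\tr\phi\big(\Pi(\wh\rho-\Gamma)\Pi\big):\ \Gamma=\Gamma^\top,\ \op{\cR(\Gamma)}\le\lambda\big\}.
\end{equation}
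Let $\Gamma_B$ solve this convex program and put $K_B=\Pi(\wh\rho-\Gamma_B)\Pi$. Define the $d\times d$ matrix $Q_B$ as the partial trace
\[
(Q_B)_{jj'}=\sum_k\phi(K_B)_{(j,k),(j',k)} .
\]
Then $Q_B$ is positive semidefinite, its range lies in $B$, and $\tr Q_B=g(B)$.

\emph{Choosing the subspace.} Let $q=\lfloor d_2/(2J)\rfloor$ and $B_0=H_2$. For $t=1,\dots,J$, let $B_t$ be the orthogonal complement in $B_{t-1}$ of $q$ leading eigenvectors of $Q_{B_{t-1}}$, viewed as an operator on $B_{t-1}$. Then $\dim B_t\ge d_2-Jq\ge d_2/2$. Write $g_t=g(B_t)$. The $(q+1)$st eigenvalue of a positive semidefinite matrix is at most its trace divided by $q+1$. Hence
\begin{equation}\label{eq:flat}
v^\top Q_{B_{t-1}}v\le\frac{g_{t-1}}{q+1}\le\frac{2Jg_{t-1}}{d_2}\qquad\text{for all unit }v\in B_t .
\end{equation}
Choose $t\in[J]$ to minimize $g_{t-1}-2g_t$, and output $B=B_t$. We claim that
\begin{equation}\label{eq:stop}
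g_{t-1}\le2g_t+\lambda .
\end{equation}
Otherwise $g_{u-1}+\lambda>2(g_u+\lambda)$ for every $u\in[J]$. This would give $g_0+\lambda>2^J\lambda\ge\lambda+\fro G^2$, contrary to \eqref{eq:grange}.

\emph{Comparison with every rank.} If $4Jr>d_2$, then $2\nu d_1r^2\le8J\nu r^3$ and part (i) suffices. Otherwise put $s=4Jr/d_2\in(0,1]$. Let $P=P_V\otimes P_W$ attain $\capt_r(B_t)$, and let $\Gamma,K,Q$ be the dual objects for $B_{t-1}$. The range of $P$ lies in $B_{t-1}\otimes H_3$, so $\ip{P,\wh\rho}=\ip{P,K}+\ip{P,\Gamma}$. By \eqref{eq:realignP} and \eqref{eq:dev},
\[
\capt_r(B_t)\le\ip{P,K}+2\lambda r .
\]
The definition of $\phi$, applied to each eigenvalue, gives $sK\preceq\tau s^2I+\phi(K)$. Since $\phi(K)\succeq0$ and $V\subseteq B_t$, inequality \eqref{eq:flat} gives
\[
\ip{P,\phi(K)}\le\ip{P_V\otimes I,\phi(K)}=\ip{P_V,Q}\le\frac{2Jr\,g_{t-1}}{d_2}=\frac{s\,g_{t-1}}2 .
\]
Using $\tr P\le r^2$, $d_1\le d_2$ and \eqref{eq:stop}, we obtain
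\[
\ip{P,K}\le\tau sr^2+\frac{g_{t-1}}2\le8J\nu r^3+g_t+\frac\lambda2 .
\]
Since $g_t\le\gain(S_{B_t})$ and $r\ge1$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:subgrad}]
Orthogonal changes of basis in the three modes preserve both $\cK$ and certification. We may therefore assume that $u_i=v_i=w_i=e_i$ for $i\le r$.

\emph{The decomposition.} For $i\le r$, let $a_i=(Z_{jii})_j$. Let $b_i$ and $c_i$ be the vectors $(Z_{iji})_j$ and $(Z_{iij})_j$ with their $i$th coordinates set to zero. Certification implies that $Z$ is at most $\gamma$ on triples of unit vectors, so all these vectors have norm at most $\gamma$. Define
\[
Z^\parallel=\sum_{i\le r}a_i\otimes e_i\otimes e_i+\sum_{i\le r}e_i\otimes b_i\otimes e_i+\sum_{i\le r}e_i\otimes e_i\otimes c_i,\qquad N=Z^\perp=Z-Z^\parallel .
\]
The $3r$ terms have disjoint supports, so $\fro{Z^\parallel}^2\le3r\gamma^2$. By construction,
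\begin{equation}\label{eq:zeros}
N_{jii}=N_{iji}=N_{iij}=0\qquad(i\le r,\ j\le d),
\end{equation}
and in particular $\ip{N,T}=0$.

Each of the three sums in $Z^\parallel$ is $\gamma$-certified. For the first, write
\[
\Big\|\sum_{i\le r}a_iy_iz_i\Big\|^2=\sum_{i,j\le r}\ip{a_i,a_j}(y_iz_j)(y_jz_i).
\]
Since $|\ip{a_i,a_j}|\le\gamma^2$, subtracting the $(i,j)$ term from $\frac{\gamma^2}2(y_i^2z_j^2+y_j^2z_i^2)$ leaves a sum of squares. For the second, the relevant polynomial is $\sum_{i\le r}\ip{b_i,y}^2z_i^2$, and each $\gamma^2\|y\|^2-\ip{b_i,y}^2$ is a sum of squares. The third is symmetric to the second. Hence $N$ is $\kappa$-certified with $\kappa=4\gamma$.

\emph{A bound for each coordinate.} Let $a,b,c$ be vectors of linear forms. Expanding $\|\kappa a-N(\cdot,b,c)\|^2$ and using the certificate gives, in degree four,
\begin{equation}\label{eq:amgm}
N(a,b,c)\sos\frac\kappa2\big(\|a\|^2+\|b\|^2\|c\|^2\big).
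\end{equation}
In particular, $N(x,y,z)\sos3\kappa$. Now fix $i\le r$ and let $x'=x-x_ie_i$, with $y'$ and $z'$ defined in the same way. By \eqref{eq:zeros},
\[
N(x,y,z)=N(x',y',z)+N(x',y_ie_i,z')+x_i\,y'^\top N_iz' .
\]
By \eqref{eq:amgm} and the sphere constraints, the first two terms are at most $\frac\kappa2(\|x'\|^2+\|y'\|^2)$ and $\frac\kappa2(\|x'\|^2+\|z'\|^2)$. For the third, expand $\|\kappa x_iy'-N_iz'\|^2$ and use $\op{N_i}\le\kappa$ to get the bound $\frac\kappa2(\|y'\|^2+\|z'\|^2)$. All three proofs have degree four, and their sum is
\begin{equation}\label{eq:local}
N(x,y,z)\sos\kappa\,(3-x_i^2-y_i^2-z_i^2).
\end{equation}
Following \citet{ps}, we average with the weights $y_i^2$. Multiply \eqref{eq:local} by $y_i^2$ for $i\le r$, multiply $N(x,y,z)\sos3\kappa$ by $y_i^2$ for $i>r$, and add. This gives, in degree six,
\begin{equation}\label{eq:summed}
N(x,y,z)\sos\kappa\Big(3-\sum_{i\le r}\big(x_i^2y_i^2+y_i^4+y_i^2z_i^2\big)\Big).
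\end{equation}

\emph{Comparison with $X^\star$.} Let $\Delta=1-\sum_ix_iy_iz_i$, where all sums now run over $i\le r$. Summing $2x_iy_iz_i\sos x_i^2+y_i^2z_i^2$, and doing the same with $x$ and $z$ exchanged, gives
\[
1-\sum_iy_i^2z_i^2\sos2\Delta,\qquad1-\sum_ix_i^2y_i^2\sos2\Delta .
\]
Also $2\sum_iy_i^2z_i^2\sos\sum_iy_i^4+\sum_iz_i^4\sos\sum_iy_i^4+1$, so $1-\sum_iy_i^4\sos4\Delta$. Substituting these three bounds into \eqref{eq:summed} yields $N(x,y,z)\sos8\kappa\Delta=32\gamma\Delta$. This is a degree-six proof of $(X^\star+N/(32\gamma))(x,y,z)\sos1$.
\end{proof}

\section{Proofs from Section~\ref{sec:main}}\label{app:main}

We treat completion and sensing together. Appendix~\ref{app:noise} bounds the noise in one batch. Appendix~\ref{app:second} uses these bounds to verify the hypotheses of Theorems~\ref{thm:halving} and~\ref{thm:subgrad}. Appendix~\ref{app:final} assembles the proof.

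We take $R=1$. If $m=0$ or $\nu>d^{3/2}$, then $n=O(d^{3/2}\ell J)$, and both risk bounds follow from $\risk(0)\le1$ once $C$ is large. So we assume throughout that
\begin{equation}\label{eq:nu}
\nu\le d^{3/2}.
\end{equation}
Recall from \eqref{eq:risk} that $\fro\Theta\le d^{3/2}$. Within one batch, write
\[
\zeta^t=\frac{d^3Y_tX_t-\Theta}{m},\qquad Z^{\cI}=\sum_{t\in\cI}\zeta^t\quad(\cI\subseteq[m]),\qquad Z=Z^{[m]}=\wh\Theta-\Theta .
\]
Put $p_0=2d^3e^{-\ell}$.

\subsection{Noise bounds for one batch}\label{app:noise}

\begin{lemma}\label{lem:linear}
Let $\Phi$ be a fixed linear map from tensors to $p\times q$ matrices, with $p+q\le2d^3$. Let $\Phi_\omega$, for $\omega\in[d]^3$, be the images of the standard basis tensors. Suppose that $\op{\Phi_\omega}\le b$ for all $\omega$, and that $\sum_\omega\Phi_\omega\Phi_\omega^\top$ and $\sum_\omega\Phi_\omega^\top\Phi_\omega$ have norm at most $v^2$. Then for each fixed $\cI$, with probability at least $1-p_0$,
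\[
\op{\Phi(Z^\cI)}\le\sqrt\nu\,v+\nu b .
\]
\end{lemma}
\begin{proof}
For completion, $\op{\Phi(\zeta^t)}\le2d^3b/m$ and $\En\,\Phi(\zeta^t)\Phi(\zeta^t)^\top\preceq\frac{d^3}{m^2}\sum_\omega\Phi_\omega\Phi_\omega^\top$. The transposed product obeys the corresponding bound. Apply \eqref{eq:bernstein} with $\sigma^2=d^3v^2/m$.

For sensing, let $\psi$ be a convex function on tensors and let $\epsilon_t$ be independent signs. Symmetrization gives the first inequality in
\[
\En\psi(Z^\cI)\le\En\psi\Big(\frac{2d^3}m\sum_{t\in\cI}\epsilon_tY_tX_t\Big)\le\En\psi\Big(\frac{2d^3}m\sum_{t\in\cI}\epsilon_tX_t\Big).
\]
For the second, fix the $X_t$. The expectation over the signs is a convex function of $(Y_t)\in[-1,1]^\cI$ that takes the same value at every vertex. The last tensor has independent gaussian entries of variance at most $4d^3/m$. Now take
\[
\psi(W)=\tr\exp\left(s\begin{pmatrix}0&\Phi(W)\\ \Phi(W)^\top&0\end{pmatrix}\right),\qquad s>0.
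\]
By \eqref{eq:gaussmgf}, $\En\exp(s\op{\Phi(Z^\cI)})\le(p+q)\exp(2s^2d^3v^2/m)$. Optimizing over $s$ in Markov's inequality gives the tail bound $(p+q)\exp(-mu^2/(8d^3v^2))$ at level $u$. Take $u=\sqrt\nu\,v$.
\end{proof}

\begin{lemma}\label{lem:noise}
Each inequality below, for a fixed choice of the objects in it, holds with probability at least $1-p_0$. The same is true after permuting the modes, or with a fixed partial sum $Z^\cI$ in place of $Z$.
\begin{enumerate}
\item[(a)] If $\dim V,\dim W\le h$, then $\op{Z_{(1)}(P_V\otimes P_W)}\le\gamma_h$. In particular, $\op{Z_{(1)}}\le\gamma_d=2d\sqrt\nu$.
\item[(b)] If $\|u\|\le1$, then $\op{\sum_iu_iZ_i}\le2d^{3/2}$.
\item[(c)] For a tensor $A$, the matrix $\sum_iA_i\otimes Z_i$ has norm at most
\[
\sqrt{\nu d}\,\max\{\op{A_{(2)}},\op{A_{(3)}}\}+\nu\max_i\op{A_i}.
\]
The same bound holds for $\sum_iA_i\otimes Z_i^\top$.
\end{enumerate}
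\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:linear} and \eqref{eq:nu}. In (a), the two variance matrices are $(\dim V\dim W)I$ and $d\,P_V\otimes P_W$, and $b=1$. In (b), $\Phi_{ijk}=u_ie_je_k^\top$, so we may take $v^2=d$ and $b=1$. In (c), $\Phi_{ijk}$ is $A_i\otimes e_je_k^\top$ or $A_i\otimes e_ke_j^\top$. In either case the variance matrices are $d\,(A_{(2)}A_{(2)}^\top)\otimes I$ and $d\,(A_{(3)}A_{(3)}^\top)\otimes I$.
\end{proof}

\begin{lemma}[Risk of a linear smoother]\label{lem:smoother}
Fix any subspace $E$ of tensors and a symmetric operator $\bS$ with $0\preceq\bS\preceq P_E$. Let $G=P_E\Theta$. With probability at least $1-2p_0$,
\[
\fro{\bS\wh\Theta-G}^2\le\fro G^2-\ip{G,\bS G}+2\nu\fro{\bS}^2+5\nu d^{3/2}.
\]
\end{lemma}
\begin{proof}
Let $\xi=\bS(I-\bS)G$. Its entries are at most $\fro\Theta\le d^{3/2}$ in absolute value. Apply Lemma~\ref{lem:linear} to the column vector $\bS Z$ and to the scalar $\ip{\xi,Z}$. This gives
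\[
\fro{\bS Z}\le\sqrt\nu\,\fro\bS+\nu,\qquad|\ip{\xi,Z}|\le\sqrt\nu\,\fro\xi+\nu d^{3/2}.
\]
Therefore
\begin{align*}
\fro{\bS\wh\Theta-G}^2&=\fro{(I-\bS)G}^2-2\ip{\xi,Z}+\fro{\bS Z}^2\\
&\le\fro{(I-\bS)G}^2+\fro\xi^2+\nu+2\nu d^{3/2}+2\nu\fro\bS^2+2\nu^2 .
\end{align*}
For $s\in[0,1]$ we have $(1-s)^2+s^2(1-s)^2\le1-s$. So the first two terms sum to at most $\ip{G,(I-\bS)G}$. Finish with \eqref{eq:nu}.
\end{proof}

\subsection{Gram estimates and certificates}\label{app:second}

\begin{lemma}\label{lem:gram}
Fix a block $E=H_1\otimes H_2\otimes H_3$, and let $G=P_E\Theta$ and $\rho=G_{(1)}^\top G_{(1)}$. Suppose that $\op{G_{(2)}},\op{G_{(3)}}\le6\gamma_d$. With probability at least $1-(d+4)p_0$, the Gram estimate satisfies $\op{\cR(\wh\rho-\rho)}\le\lambda$.
\end{lemma}
\begin{proof}
Let $Z$ and $Z'$ be the noise tensors of the two batches, and put $\wh G=G+P_EZ$. By \eqref{eq:B} and the remark after it, it suffices to bound the norm of
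\[
\cB(\wh G,G+P_EZ')-\cB(G,G)=\cB(\wh G,P_EZ')+\cB(P_EZ,G).
\]
For any tensor $W$, the slices of $P_EW$ are
\begin{equation}\label{eq:slices}
(P_EW)_i=P_{H_2}\Big(\sum_{i'}(P_{H_1})_{ii'}W_{i'}\Big)P_{H_3}.
\end{equation}
If $A\in E$, then $\sum_i(P_{H_1})_{ii'}A_i=A_{i'}$, and so $\cB(A,P_EW)=(I\otimes P_{H_2})\,\cB(A,W)\,(I\otimes P_{H_3})$. The norm we want is therefore at most $\op{\cB(\wh G,Z')}+\op{\cB(G,Z)}$.

Since $\op{G_i}\le\fro\Theta\le d^{3/2}$, Lemma~\ref{lem:noise}(c) gives
\[
\op{\cB(G,Z)}\le\sqrt{\nu d}\cdot12d\sqrt\nu+\nu d^{3/2}=13\nu d^{3/2}.
\]
Two applications of Lemma~\ref{lem:noise}(a) give $\op{\wh G_{(2)}},\op{\wh G_{(3)}}\le7\gamma_d$. Applying Lemma~\ref{lem:noise}(b) to the $d$ rows of $P_{H_1}$ in \eqref{eq:slices} gives $\max_i\op{\wh G_i}\le3d^{3/2}$. Now condition on $Z$ and apply Lemma~\ref{lem:noise}(c) to $Z'$:
\[
\op{\cB(\wh G,Z')}\le\sqrt{\nu d}\cdot14d\sqrt\nu+3\nu d^{3/2}=17\nu d^{3/2}.
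\]
The two bounds sum to $\lambda$, and we used $d+4$ events.
\end{proof}

\begin{lemma}\label{lem:cert}
If $C_0$ is large enough, then $Z$ is $\sqrt\lambda$-certified with probability at least $1-\delta/2$.
\end{lemma}
\begin{proof}
Let $\cB'(A,W)=\sum_iA_i\otimes W_i^\top$. Separating equal and distinct pairs of examples gives the identity
\[
\|Z(\cdot,y,z)\|^2=(y\otimes z)^\top M_1(y\otimes z)+(y\otimes z)^\top M_2(z\otimes y),
\]
where $M_1=\sum_t(\zeta^t_{(1)})^\top\zeta^t_{(1)}$ and $M_2=\sum_{s\ne t}\cB'(\zeta^s,\zeta^t)$. The right side is a quadratic form in $y\otimes z$ whose matrix has norm at most $\op{M_1}+\op{M_2}$. It suffices to show that this sum is at most $\lambda$.

\emph{Equal pairs.} Let $\Sigma=\sum_t(X_t)_{(1)}^\top(X_t)_{(1)}$. Then $M_1\preceq\frac{2d^6}{m^2}\Sigma+\frac2m\Theta_{(1)}^\top\Theta_{(1)}$. For completion, $\Sigma$ is diagonal, and its entries are binomial with mean $m/d^2$. For sensing, $d^3\Sigma$ is the Gram matrix of an $md\times d^2$ standard gaussian matrix. By the scalar Bernstein inequality or the gaussian norm bound, respectively, $\op\Sigma\le3m/d^2+3\ell$ with probability at least $1-p_0$. On this event,
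\[
\op{M_1}\le\frac{6d^4}m+\frac{6d^6\ell}{m^2}+\frac{2d^3}m\le\nu d+\nu^2+\nu\le3\nu d^{3/2}.
\]

\emph{Distinct pairs.} We use the standard decoupling identity $M_2=4\,\En_\cI\,\cB'(Z^\cI,Z^{\cI^c})$, where $\cI$ is a uniformly random subset of $[m]$. Fix $\cI$. Apply Lemma~\ref{lem:noise}(a,b) to $Z^\cI$, and then Lemma~\ref{lem:noise}(c) to the independent tensor $Z^{\cI^c}$. Except with probability $(d+3)p_0$,
\[
\op{\cB'(Z^\cI,Z^{\cI^c})}\le\sqrt{\nu d}\cdot2d\sqrt\nu+2\nu d^{3/2}=4\nu d^{3/2}.
\]
This norm is always at most $\fro{Z^\cI}\fro{Z^{\cI^c}}$. Since $\En\fro X^2=1$ in both models, its second moment is at most $(d^6/m)^2$. Jensen's inequality and Cauchy--Schwarz now give
\[
\En\big(\op{M_2}-16\nu d^{3/2}\big)_+\le\frac{4d^6}m\sqrt{(d+3)p_0}.
\]
By Markov's inequality, $\op{M_2}\le17\nu d^{3/2}$ except with probability $d^{3/2}\sqrt{(d+3)p_0}$. For large $C_0$, the two failure probabilities sum to at most $\delta/2$.
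\end{proof}

\subsection{Proofs of main results}\label{app:final}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:sensing}]
We apply each probabilistic lemma to fresh batches, conditionally on all earlier ones, so the subspaces and smoothers involved are fixed. Apart from Lemma~\ref{lem:cert}, the failure probabilities sum to $O(dJp_0)$, which is at most $\delta/2$ for large $C_0$. None of the events depends on the benchmark. Assume that they all hold, fix any $T\ne0$, and let $r=r(T)$.

In Step 1, Lemma~\ref{lem:noise}(a) gives $\op{Z_{(a)}}\le\gamma_d$ for each mode. Hence
\begin{equation}\label{eq:weak}
\op{P_{\bbU_a^\perp}\Theta_{(a)}}\le6\gamma_d\qquad(a=1,2,3).
\end{equation}

\emph{Case $h\ge2r$.} Let $a$ be the mode chosen in Step 1, and let $s_1\ge s_2\ge\cdots$ be the singular values of $\Theta_{(a)}$. By Weyl's inequality, $s_h\ge4\gamma_d$. Apply Corollary~\ref{cor:svt} with the best rank-$h$ approximation of $\Theta_{(a)}$ as the comparison matrix. Since $6h\le16(h-r)$,
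\[
\fro{\wh T^{(1)}-\Theta}^2\le\sum_{i>h}s_i^2+6h\gamma_d^2\le\sum_{i>r}s_i^2\le\fro{T-\Theta}^2 .
\]
The last step holds because $\rank T_{(a)}\le r$.

\emph{Case $h<2r$.} We bound the regret of each piece of $\wh T^{(2)}$. In Step 2(a), soft-thresholding does not enlarge row or column spaces, so the estimate lies in its block. By Lemma~\ref{lem:noise}(a) and Corollary~\ref{cor:svt}, its regret is at most
\[
6\gamma_h^2r\le24\nu r\,(4r^2+d^{3/2}).
\]

Next consider a block in Step 2(b), or one round of Step 2(c). Let $E$ be the current block and $G=P_E\Theta$. Both $H_2$ and $H_3$ lie in weak subspaces. So \eqref{eq:weak} supplies the hypothesis of Lemma~\ref{lem:gram}, and $\op{\cR(\wh\rho-\rho)}\le\lambda$. Put
\[
E'=H_1\otimes B\otimes H_3,\qquad G'=P_{E'}\Theta,\qquad\bS=P_{H_1}\otimes S_B.
\]
Then $0\preceq\bS\preceq P_{E'}$, $\ip{G',\bS G'}=\ip{S_B,\rho}$ and $\fro\bS^2=d_1\fro{S_B}^2$. Lemma~\ref{lem:smoother} gives
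\[
\fro{\bS\wh\Theta-G'}^2\le\fro{G'}^2-\gain(S_B)+5\nu d^{3/2}.
\]
On the other hand, any $T'\in E'$ with $r(T')\le r$ lies in some $H_1\otimes V\otimes W$, where $V\subseteq B$ and $W\subseteq H_3$ have dimension at most $r$. Thus $\fro{T'-G'}^2\ge\fro{G'}^2-\capt_r(B)$, and
\[
\reg_{E',r}(\bS\wh\Theta)\le\capt_r(B)-\gain(S_B)+5\nu d^{3/2}.
\]
In Step 2(b) we have $d_1\le h<2r$. Theorem~\ref{thm:halving}(i) bounds the regret by $2\lambda r+4\nu r^3+5\nu d^{3/2}$.

In Step 2(c), inequality \eqref{eq:weak} gives $\fro G^2\le d(6\gamma_d)^2=144\nu d^3$. Hence $1+\fro G^2/\lambda\le6d^{3/2}\le2^J$. Theorem~\ref{thm:halving}(ii) bounds the regret by $3\lambda r+8J\nu r^3+5\nu d^{3/2}$.

The seven blocks of Steps 2(a,b) and the at most $2J$ blocks $E'$ of Step 2(c) are mutually orthogonal and span the space. Summing by \eqref{eq:additive}, we find that in either case
\begin{equation}\label{eq:twocases}
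\min_{j=1,2}\fro{\wh T^{(j)}-\Theta}^2\le\fro{T-\Theta}^2+O\big(\nu(Jrd^{3/2}+J^2r^3)\big).
\end{equation}

\emph{Orthogonal benchmarks.} Suppose that $T$ is orthogonal. Then it has the form \eqref{eq:orth} with exactly $r=r(T)$ terms. By Lemma~\ref{lem:cert}, the noise $Z$ in Step 3 is $\gamma$-certified with $\gamma=\sqrt\lambda$. Theorem~\ref{thm:subgrad} shows that $W'=32\gamma X^\star+Z^\perp$ lies in $32\gamma\cK$ and that $\ip{T,W'}=32\gamma\sum_i\sigma_i$. This is the maximum of $\ip{T,\cdot}$ over $32\gamma\cK$, because $W(u_i,v_i,w_i)\le1$ for $W\in\cK$. Lemma~\ref{lem:prox} therefore gives
\begin{equation}\label{eq:three}
\fro{\wh T^{(3)}-\Theta}^2-\fro{T-\Theta}^2\le\fro{Z^\parallel-32\gamma X^\star}^2\le34^2\lambda r .
\end{equation}

\emph{Aggregation.} Apply Lemma~\ref{lem:smoother} with $E$ the whole space and $\bS$ the projection in Step 4. Here $\fro\bS^2\le3$, and $\fro\Theta^2-\ip{\Theta,\bS\Theta}$ is the squared distance from $\Theta$ to the span of the three estimates. Hence
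\[
\fro{\wh T_n-\Theta}^2\le\min_{j=1,2,3}\fro{\wh T^{(j)}-\Theta}^2+11\nu d^{3/2}.
\]
Combine this with \eqref{eq:twocases} and \eqref{eq:three}, divide by $d^3$, and use \eqref{eq:risk}. Since $\nu/d^3=O(J\ell/n)$, we obtain \eqref{eq:general} and \eqref{eq:orthrate}.
\end{proof}

\section{Proofs from Section~\ref{sec:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We hide the planted tensor among $r-1$ others that we generate ourselves. A good predictor must correlate with many of the $r$ components, and it cannot tell which one was planted.

Suppose that a learner with the stated guarantee exists. Decreasing $\varepsilon$ if necessary, assume $\varepsilon\le\min\{1/2,3-\beta\}$. In Conjecture~\ref{conj}, take $2a=\beta-3/2+\varepsilon/2$ and $b=\beta+\varepsilon/4$, and put $d=\lfloor D/3\rfloor$. Then $b-2a<3/2$, and
\begin{equation}\label{eq:params}
n\theta^2\asymp d^{3/2-\varepsilon/2},\qquad r\theta^2=O(d^{-\varepsilon/2}).
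\end{equation}
Fix three disjoint groups of $d$ variables, and keep the clauses with one variable in each group. A constant fraction of the clauses have this form, so with probability $1-o(1)$ there are at least $2n\lceil\log d\rceil$ of them. They are i.i.d.\ completion examples. We use them in $\lceil\log d\rceil$ trials of $2n$ examples each.

\emph{One trial.} Multiply each label by the corresponding entry of one freshly drawn tensor product of three uniform sign vectors. In the random case the labels stay uniform. In the planted case their mean becomes $\theta A^{(1)}$, where $A^{(1)}=a_1\otimes b_1\otimes c_1$ has independent uniform sign vectors as factors. Draw $A^{(s)}=a_s\otimes b_s\otimes c_s$ for $s=2,\dots,r$ independently from the same law.

For each of the first $n$ examples, keep its label with probability $1/2$. Otherwise replace it by a random sign whose mean is the corresponding entry of $\theta\sum_{s\ge2}A^{(s)}$, clipped to $[-1,1]$. Run the learner on these examples. Let $W=\wh T_n/\fro{\wh T_n}$, with $W=0$ if $\wh T_n=0$. On the other $n$ examples compute
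\[
\Xi=\frac{d^{3/2}}n\sum_tY_t\ip{W,X_t}.
\]
The trial \emph{accepts} if $\Xi\ge\frac\theta2\sqrt{c/r}$, where $c=1/(32C_1^6)$. We answer ``planted'' if any trial accepts.

Let $\omega_s=d^{-3/2}\ip{W,A^{(s)}}$. Given $W$ and the sign vectors, $\Xi$ has variance at most $1/n$. Its mean is zero in the random case and $\theta\omega_1$ in the planted case. By Chebyshev's inequality, \eqref{eq:params} and $r\le d$, it deviates from its mean by $\frac\theta2\sqrt{c/r}$ or more with probability at most
\begin{equation}\label{eq:cheb}
\frac{4r}{cn\theta^2}=O(d^{-1/4}).
\end{equation}

\emph{Random case.} By \eqref{eq:cheb} and a union bound, with probability $1-o(1)$ no trial accepts.

\emph{Planted case.} Let $\mathbf A,\mathbf B,\mathbf C$ be the $d\times r$ matrices with columns $a_s,b_s,c_s$. Let $\mathcal E$ be the event that the following three statements hold:
\begin{enumerate}
\item every entry of $\sum_sA^{(s)}$ is at most $\sqrt{8r\log d}$ in absolute value;
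\item the Gram matrix of the unit tensors $d^{-3/2}A^{(s)}$ has all its eigenvalues in $[1/2,2]$;
\item $\mathbf A$, $\mathbf B$ and $\mathbf C$ have operator norm at most $C_1\sqrt d$.
\end{enumerate}
Each has probability $1-o(1)$. The first follows from Hoeffding's inequality. For the second, the expected squared Frobenius distance of the Gram matrix from the identity is at most $r^2/d^3$. The third is the norm bound for sign matrices.

On $\mathcal E$, for large $d$, no clipping occurs, by \eqref{eq:params}. The learner then receives i.i.d.\ examples with labels in $\{\pm1\}$ and regression tensor $\Theta=\frac\theta2\sum_sA^{(s)}$. Both $\mathcal E$ and this distribution are symmetric in the $r$ components. So $\omega_1,\dots,\omega_r$ are exchangeable conditionally on $\mathcal E$.

We next exhibit a good orthogonal benchmark. Take a polar decomposition $\mathbf A=UM_A$, where $U$ has orthonormal columns $u_s$. On $\mathcal E$,
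\[
M_A=(\mathbf A^\top\mathbf A)^{1/2}\succeq\frac{\mathbf A^\top\mathbf A}{C_1\sqrt d}.
\]
Define $v_s,M_B$ and $w_s,M_C$ in the same way, and let $X^\star=\sum_su_s\otimes v_s\otimes w_s$. Write $\circ$ for the entrywise product. By the Schur product theorem,
\[
\Big\langle X^\star,\sum_sA^{(s)}\Big\rangle=\mathbf 1^\top(M_A\circ M_B\circ M_C)\mathbf 1\ge\frac{\fro{\sum_sA^{(s)}}^2}{C_1^3d^{3/2}}\ge\frac{rd^{3/2}}{2C_1^3}.
\]
The best positive multiple $T$ of $X^\star$ therefore satisfies
\[
\risk(0)-\risk(T)=\frac{\ip{X^\star,\Theta}^2}{rd^3}\ge2cr\theta^2.
\]
The learner's excess risk bound is $o(r\theta^2)$ by \eqref{eq:params}. So for large $d$, with conditional probability at least $1/2$,
\[
cr\theta^2\le\risk(0)-\risk(\wh T_n)\le d^{-3}\ip{W,\Theta}_+^2=\frac{\theta^2}4\Big(\sum_s\omega_s\Big)_+^2 .
\]
When this happens, $\sum_s\omega_s\ge2\sqrt{cr}$, while $\sum_s\omega_s^2\le2$ by the second statement in $\mathcal E$. Let $\mathcal S=\{s:\omega_s\ge\sqrt{c/r}\}$. Then
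\[
\sqrt{cr}\le\sum_{s\in\mathcal S}\omega_s\le\sqrt{2|\mathcal S|},
\]
so $|\mathcal S|\ge cr/2$. By exchangeability, $1\in\mathcal S$ with probability at least $c/4-o(1)$. By \eqref{eq:cheb}, the trial then accepts with overall probability at least $c/5$ for large $d$. The trials are independent given the hidden assignment, so at least one accepts with probability $1-o(1)$. This contradicts Conjecture~\ref{conj}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stat}]
Partition $[d]$ into $r$ groups, each of size between $d/(2r)$ and $2d/r$. This divides $[d]^3$ into $r^3$ cells, each of probability between $1/(8r^3)$ and $8/r^3$. Let $\theta^2=r^3/(100n)$. Let $\Theta$ equal $\pm\theta$ on each cell, with independent uniform signs, and let $Y\in\{\pm1\}$ have conditional mean $\ip{\Theta,X}$. Each flattening of $\Theta$ has at most $r$ distinct rows, so $r(\Theta)\le r$.

Flipping the sign on one cell changes the law of the sample by Kullback--Leibler divergence at most
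\[
n\cdot\frac8{r^3}\cdot\theta\log\frac{1+\theta}{1-\theta}\le\frac{24n\theta^2}{r^3}<\frac14 .
\]
By Pinsker's inequality, the total variation distance is at most $1/2$. So on each cell, the average of $\wh T_n$ fails to have the correct sign with probability at least $1/4$. It follows that, with probability at least $1/7$, this happens on at least $r^3/8$ cells. By \eqref{eq:risk}, each such cell adds at least $\theta^2/(8r^3)$ to the excess risk, for a total of at least $\theta^2/64$. This holds on average over the signs, and hence for some fixed choice of them.
\end{proof}

\end{document}
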